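# Weighted sums and generalized efficient solutions in dual Banach spaces: the exact conditions on the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems on weakly compact subsets of a separable reflexive space. The objective takes values in the dual of a separable Banach space, ordered by a pointed dual cone Λ = K\* with K closed. We assume only that its strictly positive weighted sums are bounded below. By a theorem of Kogut, Manzo and Nechay, minimizers of the relaxed weighted sums are generalized efficient solutions when K has a non-empty algebraic interior. We prove that this conclusion holds for a dense set of weights in every problem if and only if Λ has a bounded base. This covers cones of positive measures and of positive trace-class operators. For any other cone there is a problem in which every strictly positive weight selects exactly the one non-efficient point. The interior condition is shown to be necessary if all such weights are to work in every problem. Generalized solutions are defined here with nets. They agree with the original sequential ones under the interior condition, for bounded objectives, and for objectives with closed graph.

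## 1. Introduction

The purpose of this paper is to determine the ordering cones for which the method of weighted sums solves vector optimization problems that have no convexity or semicontinuity properties. Let X_∂ be a weakly compact subset of a reflexive space X. Let f: X_∂ → Y = V\*, where V is separable and Y is ordered by the dual Λ of a cone K ⊂ V. A strictly positive weight λ ∈ K^♯ gives the function f_λ = ⟨f(·), λ⟩. This function need not attain its infimum, so one minimizes its lower semicontinuous envelope sc⁻f_λ instead. The main result of Kogut, Manzo and Nechay [12, Theorem 4] states that, if the algebraic interior cor K is non-empty, then

$$\operatorname*{Argmin}_{X_\partial}\ \mathrm{sc}^- f_\lambda\ \subset\ \mathrm{GenEff} \tag{1.1}$$

for all λ ∈ K^♯, where GenEff is the set of generalized efficient solutions. This statement needs the functions f_λ to be bounded below (see Example 2), and we assume this throughout.

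The hypothesis cor K ≠ ∅ makes every weighted sum coercive in the objective space. It excludes the natural cones of the spaces ℓ^p, of L^p with p > 1, and of measures on a non-compact domain. Later work on non-convex problems often changes the scalarizing function, for instance to a quadratic one [11] or to one of Bishop–Phelps type [8, 9]. For linear weights, the density theorems of Arrow–Barankin–Blackwell type in [3, 14] concern weakly compact convex sets, and Stegall's principle [15] requires boundedness or coercivity. The closest recent result is due to Klemenc and Scagliotti [10], who build on [7]. For finitely many objectives and almost every weight with a finite infimum, they show that the objective values along all minimizing sequences have one common, possibly infinite, limit. None of these results decides whether (1.1) holds for even one weight when cor K = ∅ and f is unbounded.

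We answer this question for every non-trivial pointed dual cone. If X is separable and K is closed, exactly one of three cases occurs.

1. **cor K ≠ ∅.** Then (1.1) holds for all problems and all λ ∈ K^♯. This is the case of [12].
2. **cor K = ∅ and Λ has a bounded base.** Then in every problem (1.1) holds for a norm dense set of weights. For each weight of a dense set, the left side of (1.1) consists exactly of the generalized solutions attached to one efficient value. The set of weights satisfying (1.1) can, however, be meagre, and null for any probability measure chosen in advance.
3. **Λ has no bounded base.** Then there is a problem in which, for every λ ∈ K^♯, the two sides of (1.1) are complementary subsets of X_∂.

In these statements generalized solutions are defined through the closure of the graph of f, that is, with nets in place of sequences. This changes nothing in case 1, or for objectives that are bounded or have closed graph. Some change is unavoidable in general: whenever cor K = ∅, there are problems with no sequential generalized solutions at all.

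The difficulty in case 2 is that all minimizing sequences of all weighted sums may have unbounded values. We therefore do not use compactness in Y. We apply Ekeland's principle to an average of the optimal value function, and construct the efficient value from the partial derivatives of that function. Case 3 rests on the construction of a weak-\* closed subset of Λ on which no strictly positive weight attains its infimum.

## 2. Notation and Preliminaries

All spaces are real. Let X ≠ {0} be a reflexive Banach space with its weak topology σ. Let V be a separable Banach space with closed unit ball B, and let Y = V\* carry the weak-\* topology τ. We fix a closed convex cone K ⊂ V whose dual cone

$$\Lambda=\{y\in Y:\ \langle y,\lambda\rangle\ge 0\ \ \forall\lambda\in K\}$$

is pointed and different from {0}. We write y ≤ z if z − y ∈ Λ, and Min S for the set of minimal elements of S ⊂ Y. The quasi-interior of K is

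$$K^\sharp=\{\lambda\in K:\ \langle y,\lambda\rangle>0\ \ \forall y\in\Lambda\setminus\{0\}\}.$$

A non-closed cone K can be replaced by its closure. This leaves Λ unchanged and can only enlarge K^♯ and cor K.

**Lemma 1.**

(a) *The subspace K − K is dense in V. The set K^♯ is non-empty and dense in K, and K^♯ + K ⊂ K^♯.*

(b) *If cor K ≠ ∅, then K^♯ = int K.*

(c) *If cor K = ∅, then Λ contains a τ-null sequence of unit vectors.*

*Proof.* (a) The annihilator of K − K is Λ ∩ (−Λ) = {0}. Hence, if {a_i} is dense in K ∩ B, then Σ 2^{−i}a_i ∈ K^♯. The inclusion K^♯ + K ⊂ K^♯ is immediate, and it gives the density of K^♯ in K.

(b) By Baire's theorem, cor K = int K. Clearly int K ⊂ K^♯. At a boundary point λ of K there is a non-zero supporting functional y. Then y ∈ Λ and ⟨y, λ⟩ = 0, so λ ∉ K^♯.

(c) Take λ ∈ K^♯ and μ_k ∉ K with μ_k → λ. Separation gives unit vectors z_k ∈ Λ with ⟨z_k, μ_k⟩ < 0, so ⟨z_k, λ⟩ → 0. Every τ-cluster point of {z_k} lies in Λ and annihilates λ, and hence is 0. Since the unit ball of Y is τ-compact, z_k → 0. □

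**Definition 1.** The cone Λ is *well-based* if there is α > 0 such that

$$\sum_j\|y_j\|\le\alpha\Big\|\sum_j y_j\Big\|\quad\text{for every finite family } \{y_j\}\subset\Lambda. \tag{2.1}$$

Inequality (2.1) says that the convex hull of the unit vectors of Λ is at a positive distance from 0. By the Hahn–Banach theorem, this holds exactly when some Φ ∈ Y\* satisfies Φ(y) ≥ ‖y‖ on Λ, that is, when Λ has a bounded base. The condition cor K ≠ ∅ means that Φ can be chosen in V. So it implies (2.1), and for reflexive V the two conditions are equivalent.

*Example 1.* The norm is additive on the positive cones of the following spaces:

- ℓ¹ = (c₀)\*;
- the space of finite measures C₀(Ω)\*, where Ω ⊂ ℝ^d is non-empty and open;
- the self-adjoint trace-class operators on ℓ², dual to the compact self-adjoint operators.

These cones are therefore well-based. Each contains a τ-null sequence of unit vectors, so cor K = ∅. The positive cones of ℓ^p and L^p(0,1), 1 < p ≤ ∞, are not well-based, because the sum of n disjointly supported unit vectors has norm n^{1/p}.

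The next lemma is a form of Asimow's duality between additive norms and directed balls [2]. We include a proof of the version we need.

**Lemma 2.** *Let Λ be well-based. There is a positive integer β such that every finite set F ⊂ B admits u_F ∈ K with ‖u_F‖ ≤ β and u_F ± v ∈ K for all v ∈ F.*

*Proof.* List F ∪ (−F) ∪ {0} as v₁, …, v_n. Give Vⁿ the maximum norm, and consider the convex set

$$C=\{(u-\kappa_1,\dots,u-\kappa_n):\ \|u\|\le\alpha,\ \kappa_j\in K\}.$$

If a functional (y_j) ∈ Yⁿ is bounded above on C, then all y_j belong to Λ. Its supremum on C is then α‖Σy_j‖ ≥ Σ‖y_j‖. By separation, Bⁿ ⊂ cl C.

Approximate (v_j) within 1/2 by an element of C, do the same with twice the remainder, and continue. This gives v_j = Σ_{l≥0} 2^{−l}(u_l − κ_{l,j}) with ‖u_l‖ ≤ α and κ_{l,j} ∈ K. The vector u_F = Σ 2^{−l}u_l has norm at most 2α, and u_F − v_j ∈ K because K is closed. Take any integer β ≥ 2α. □

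We also use two classical results.

**(E)** (Ekeland [5].) Let h be a real-valued function on a complete metric space (Z, d), lower semicontinuous and bounded below, and let s₀ ∈ Z. Then there is s ∈ Z with h(s) ≤ h(s₀) and h(s′) ≥ h(s) − d(s, s′) for all s′ ∈ Z.

**(ES)** (Eberlein–Šmulian; see [6].) In a Banach space, weak compactness and weak sequential compactness coincide. Every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set.

## 3. The setting of the problem and its generalized solutions

Let X_∂ ⊂ X be non-empty and weakly compact, and let f: X_∂ → Y be any mapping. Put

$$S=\mathrm{cl}_\tau f(X_\partial),\qquad G=\mathrm{cl}_{\sigma\times\tau}\{(x,f(x)):x\in X_\partial\}.$$

Since X_∂ is compact, S is the projection of G onto Y. As in [12], the vector optimization problem is to realize the elements of Min S. For λ ∈ V let

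$$f_\lambda(x)=\langle f(x),\lambda\rangle,\qquad m(\lambda)=\inf_{X_\partial}f_\lambda=\inf_{y\in S}\langle y,\lambda\rangle .$$

The function m is positively homogeneous and norm upper semicontinuous.

**Definition 2.** The problem (X_∂, f) belongs to the class 𝒫 if

$$m(\lambda)>-\infty\qquad\forall\lambda\in K^\sharp. \tag{3.1}$$

This holds, for example, if f(X_∂) lies in the sum of Λ and a bounded set. Condition (3.1) is a weak-\* variant, restricted to K^♯, of the dual cone-boundedness studied in [4].

**Definition 3.** Let x ∈ X_∂. We write

- x ∈ Eff if f(x) ∈ Min S;
- x ∈ GenEff^s if there are ξ ∈ Min S and a sequence {x_k} ⊂ X_∂ with x_k → x in σ and f(x_k) → ξ in τ;
- x ∈ GenEff if (x, ξ) ∈ G for some ξ ∈ Min S.

The first two sets are the efficient and the generalized solutions of [12]. Clearly Eff ⊂ GenEff^s ⊂ GenEff. All three sets coincide if the graph of f is σ×τ-closed.

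For λ ∈ K^♯, let Sol(λ) be the set of minimizers of the σ-lower semicontinuous envelope sc⁻f_λ on X_∂. It is non-empty by compactness. If m(λ) is finite, then x ∈ Sol(λ) exactly when some net x_ι → x in X_∂ satisfies f_λ(x_ι) → m(λ).

**Definition 4.** A weight λ ∈ K^♯ is *reliable* for (X_∂, f) if Sol(λ) ⊂ GenEff.

A minimizer of ⟨·, λ⟩ on S with λ ∈ K^♯ is a minimal element of S. Therefore

$$\lambda\in K^\sharp,\ \ (x,\xi)\in G,\ \ \langle\xi,\lambda\rangle=m(\lambda)\quad\Longrightarrow\quad \xi\in\operatorname{Min}S,\ \ x\in \mathrm{Sol}(\lambda)\cap\mathrm{GenEff}. \tag{3.2}$$

We first treat the cases in which compactness in Y is available. The case cor K ≠ ∅ of the next proposition is [12, Theorem 4], under condition (3.1).

**Proposition 1.** *Let (X_∂, f) ∈ 𝒫. Suppose that cor K ≠ ∅ or that f is norm bounded. Then GenEff = GenEff^s, and every λ ∈ K^♯ is reliable.*

*Proof.* Fix λ ∈ K^♯ and put X_c = {x ∈ X_∂ : f_λ(x) < c}. We claim that f(X_c) is bounded for every c. Only the case cor K ≠ ∅ needs an argument. Given v ∈ V, Lemma 1(b) yields θ > 0 with λ ± θv ∈ K^♯. On X_c we then have

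$$\pm\theta\langle f(x),v\rangle\ge m(\lambda\pm\theta v)-c>-\infty .$$

The uniform boundedness principle proves the claim.

Let x ∈ Sol(λ), and take a net x_ι → x with f_λ(x_ι) → m(λ). The net {f(x_ι)} is eventually bounded, so a subnet τ-converges to some ξ. By (3.2), x ∈ GenEff.

Next, let (x, ξ) ∈ G and c > ⟨ξ, λ⟩. Then (x, ξ) lies in the closure of the part of the graph over X_c. Take a dense sequence {v_i} in B and define T: Y → ℓ² by Ty = (2^{−i}⟨y, v_i⟩)_i. On each closed ball of Y, the map T is a homeomorphism from τ onto its image with the weak topology. Apply (ES) to the bounded subset {(x′, Tf(x′)) : x′ ∈ X_c} of the reflexive space X × ℓ². We find that (x, ξ) is the limit of a sequence of points of the graph. Hence GenEff = GenEff^s. □

*Remark 1.* The proof in [12] obtains boundedness by passing from an inequality between weighted sums to an inequality between vectors. That step is not valid in general, and the following example shows that (3.1) cannot be omitted.

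*Example 2.* Let X_∂ = [0,1] and K = Λ = ℝ²₊. Put f(0) = (2,2) and f(x) = (1/x, x − 1/x) for x > 0. For λ = (1,1) we have f_λ(x) = x on (0,1], so Sol(λ) = {0}. The graph is closed and f(1) = (1,0) lies strictly below f(0), so 0 ∉ GenEff. Here m(λ₁, λ₂) = −∞ whenever λ₂ > λ₁.

## 4. Scalarization of problems with a well-based ordering cone

We begin with a lemma on countably many scalar criteria. Assertion (i) below is the trade-off invariance of [7, 10], carried over to infinitely many criteria by means of a product measure on a cube. This use of product measures is familiar from differentiability theory [1, 13]. The additional point is assertion (ii), which will force the limiting value to lie in Y.

**Lemma 3.** *Let S be a non-empty set. Let g₀, g₁, … : S → [0,∞) satisfy sup_i g_i(y) < ∞ for each y ∈ S. For t ∈ ℓ¹₊ put*

$$J_t=g_0+\sum_{i\ge1}t_ig_i,\qquad M(t)=\inf_S J_t .$$

*Let {i_n} be a sequence of positive integers, and let δ > 0. Then there are t ∈ ℓ¹₊ with ‖t‖₁ < 2δ and numbers γ_i ∈ [0,∞), i ≥ 1, such that*

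(i) *g_i(y_k) → γ_i for every i ≥ 1 and every sequence {y_k} ⊂ S with J_t(y_k) → M(t);*

(ii) *liminf_n γ_{i_n} < ∞.*

*Proof.* The function M is an infimum of continuous affine functions of t that are non-decreasing in each coordinate. So M is concave, upper semicontinuous and non-decreasing in each coordinate. Evaluating J_t at a fixed point of S gives 0 ≤ M(t) ≤ C(1 + ‖t‖₁) for some C > 0.

Let P be the product of the uniform probability measures on Q = ∏_{i≥1}(0, 2^{−i}δ). On Q the ℓ¹ topology is the product topology. Define

$$w(s)=\int_Q M(s+q)\,dP(q),\qquad s\in\ell^1_+ .$$

Then 0 ≤ w(s) ≤ C(1 + δ + ‖s‖₁), and w is upper semicontinuous by the reverse Fatou lemma.

Choose R > C + C(1+δ)/δ and put h(s) = R‖s‖₁ − w(s). This function is lower semicontinuous, h(0) ≤ 0, and

$$h(s)\ge (R-C)\|s\|_1-C(1+\delta).$$

Let s be the point given by (E) on ℓ¹₊ with s₀ = 0. From h(s) ≤ 0 we get ‖s‖₁ < δ. Comparing s with s + θe_i, where e_i is the i-th unit vector, gives

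$$w(s+\theta e_i)-w(s)\le (R+1)\theta\qquad(\theta>0,\ i\ge1). \tag{4.1}$$

For q ∈ Q, the function θ ↦ M(s + q + θe_i) is finite, concave and non-decreasing on (−q_i, ∞). Let γ_i(q) ∈ [0,∞) be its right derivative at 0. Both one-sided derivatives are Borel functions of q, being limits of difference quotients. If all coordinates except q_i are fixed, the two derivatives differ for at most countably many q_i. By Fubini's theorem, for almost every q they agree for all i.

By (4.1) and Fatou's lemma, ∫γ_i dP ≤ R + 1 for every i. A second application of Fatou's lemma gives

$$\int_Q\liminf_{n}\gamma_{i_n}(q)\,dP(q)\le R+1 .$$

We can therefore fix q at which all the two-sided derivatives exist and liminf_n γ_{i_n}(q) < ∞. Put t = s + q and γ_i = γ_i(q). Then ‖t‖₁ < 2δ and (ii) holds.

Let J_t(y_k) → M(t) and 0 < θ < q_i. Since J_t(y_k) ± θg_i(y_k) ≥ M(t ± θe_i), we have

$$\frac{M(t+\theta e_i)-M(t)}{\theta}\le\liminf_k g_i(y_k)\le\limsup_k g_i(y_k)\le\frac{M(t)-M(t-\theta e_i)}{\theta}.$$

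Letting θ → 0 proves (i). □

**Theorem 1.** *Let Λ be well-based, and let (X_∂, f) ∈ 𝒫, λ₀ ∈ K^♯ and ε > 0. Then there are a weight λ ∈ λ₀ + K with ‖λ − λ₀‖ < ε, an element ξ_λ ∈ Min S, and a dense set D ⊂ V with the following properties.*

(a) *The element ξ_λ is the unique minimizer of ⟨·, λ⟩ on S, and ⟨ξ_λ, λ₀⟩ < m(λ₀) + ε.*

(b) *If f_λ(x_k) → m(λ), then ⟨f(x_k), v⟩ → ⟨ξ_λ, v⟩ for all v ∈ D.*

(c) *Sol(λ) ∩ GenEff ≠ ∅.*

(d) *If X is separable, then λ is reliable. More precisely,*

$$\mathrm{Sol}(\lambda)=\{x\in X_\partial:\ (x,\xi_\lambda)\in G\}\subset\mathrm{GenEff}. \tag{4.2}$$

*Proof.* **Step 1: a uniform lower bound.** The complete metric space λ₀ + K lies in K^♯. By (3.1), it is covered by its closed subsets {m ≥ −n}, n ∈ ℕ. Baire's theorem gives μ′ ∈ λ₀ + K, r > 0 and n such that m ≥ −n on μ′ + r(K ∩ B). With μ = μ′/r ∈ K and c = n/r, this reads

$$\langle y,\mu+\kappa\rangle+c\ge0\qquad\forall y\in S,\ \ \forall\kappa\in K\cap B. \tag{4.3}$$

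**Step 2: a countable set of test vectors.** The space (Y, τ) is a countable union of metrizable compact sets, so each of its subsets is Lindelöf. Hence Y ∖ S is a countable union of basic τ-open sets, each defined by finitely many vectors of V.

If X is separable, then (X_∂, σ) is compact and metrizable. By the same argument, (X_∂ × Y) ∖ G is then a countable union of sets U × W, with U open in X_∂ and W a basic τ-open set.

Let D₀ be a countable dense subset of V that contains λ₀, μ and all the vectors used in these representations. With u_F from Lemma 2, let D_{l+1} be the rational linear span of

$$D_l\cup\{u_F:\ F\subset D_l\cap B\ \text{finite}\}.$$

The union D of the sets D_l is a countable dense vector space over ℚ. It contains u_F for every finite F ⊂ D ∩ B.

Let τ_D be the Hausdorff topology on Y of pointwise convergence on D. By construction, S is τ_D-closed. If X is separable, G is closed in X_∂ × Y for σ × τ_D.

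**Step 3: choice of the weight.** Enumerate D ∩ B as {v_j}_{j≥1}, and D ∩ K ∩ B as {κ_i}_{i≥1} with κ₁ = 0. Let u_n = u_{\{v_1,…,v_n\}}, and choose i_n so that κ_{i_n} = u_n/β. On S define

$$g_0(y)=\langle y,\lambda_0\rangle-m(\lambda_0),\qquad g_i(y)=\langle y,\mu+\kappa_i\rangle+c\quad(i\ge1).$$

These functions are τ_D-continuous. By (4.3) they satisfy the assumptions of Lemma 3. The function J_t differs by a constant from ⟨·, λ(t)⟩, where

$$\lambda(t)=\lambda_0+\sum_{i\ge1}t_i(\mu+\kappa_i)\in\lambda_0+K .$$

Since M(0) = 0 and M is upper semicontinuous, there is δ > 0 such that ‖t‖₁ < 2δ implies both M(t) < ε and ‖λ(t) − λ₀‖ < ε. Take t and {γ_i} from Lemma 3, and set λ = λ(t).

**Step 4: construction of the efficient value.** Let {y_k} ⊂ S be any sequence with ⟨y_k, λ⟩ → m(λ). By Lemma 3(i),

$$\langle y_k,\kappa_i\rangle=g_i(y_k)-g_1(y_k)\ \longrightarrow\ \gamma_i-\gamma_1\ge-\gamma_1\qquad(i\ge1). \tag{4.4}$$

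For n ≥ j, both vectors (u_n ± v_j)/(β+1) belong to D ∩ K ∩ B, and their difference is 2v_j/(β+1). Every element of D is a rational multiple of some v_j. It follows that the limit

$$\ell(v)=\lim_k\langle y_k,v\rangle$$

exists for all v ∈ D. It is ℚ-linear in v and does not depend on the minimizing sequence.

Applied to the two vectors above, (4.4) gives ℓ(u_n) ± ℓ(v_j) ≥ −(β+1)γ₁. It also gives ℓ(u_n) = β(γ_{i_n} − γ₁). Thus

$$|\ell(v_j)|\le\beta\gamma_{i_n}+\gamma_1\qquad(n\ge j).$$

By Lemma 3(ii), the number L = β liminf_n γ_{i_n} + γ₁ is finite, and |ℓ| ≤ L on D ∩ B. Rational homogeneity yields |ℓ(v)| ≤ L‖v‖ on D. So ℓ extends by continuity to an element ξ_λ ∈ V\* = Y.

We have shown that every minimizing sequence of ⟨·, λ⟩ in S converges to ξ_λ in τ_D. This proves (b). Since S is τ_D-closed, ξ_λ ∈ S.

The function J_t is a sum of non-negative τ_D-continuous functions on S, so it is τ_D-lower semicontinuous there. Hence J_t(ξ_λ) = M(t). Thus ξ_λ minimizes ⟨·, λ⟩ on S and belongs to Min S. Any other minimizer forms a constant minimizing sequence and therefore equals ξ_λ. Finally, g₀(ξ_λ) ≤ M(t) < ε. This proves (a).

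**Step 5: the solutions.** The set {x : (x, ξ_λ) ∈ G} is non-empty because S is the projection of G. By (3.2) it lies in Sol(λ) ∩ GenEff, which proves (c).

Now let X be separable and x ∈ Sol(λ). Since X_∂ is metrizable, there is a sequence x_k → x with f_λ(x_k) → m(λ). By Step 4, (x_k, f(x_k)) → (x, ξ_λ) in σ × τ_D. By Step 2, (x, ξ_λ) ∈ G. This proves (4.2). □

The values found in this way determine the whole convexified problem.

**Corollary 1.** *Let Λ be well-based and (X_∂, f) ∈ 𝒫. Let Ξ be the set of the elements ξ_λ given by Theorem 1 as λ₀ and ε vary. Then*

$$\mathrm{cl}_\tau\operatorname{conv}(\Xi+\Lambda)=\mathrm{cl}_\tau\operatorname{conv}(f(X_\partial)+\Lambda).$$

*Proof.* The inclusion ⊂ follows from Ξ ⊂ S. Put m_Ξ(λ) = inf_{ξ∈Ξ}⟨ξ, λ⟩. By Theorem 1(a), m_Ξ = m on K^♯. For λ ∈ K, λ′ ∈ K^♯, θ > 0 and x ∈ X_∂, we therefore have

$$m_\Xi(\lambda)+\theta m(\lambda')\le m_\Xi(\lambda+\theta\lambda')=m(\lambda+\theta\lambda')\le f_\lambda(x)+\theta f_{\lambda'}(x).$$

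Letting θ → 0 gives m_Ξ(λ) ≤ f_λ(x). A vector of V that is bounded below on Ξ + Λ belongs to K. So f(x) cannot be strictly separated from cl_τ conv(Ξ + Λ), which gives the reverse inclusion. □

## 5. Ill-posed scalarizations and the classification of ordering cones

Most of our counterexamples have the following form. Fix x̄ ∈ X ∖ {0}. Given y₀, y₁, y₂, … ∈ Λ, put

$$X_\partial=\{0\}\cup\{\bar x/k:\ k\ge1\},\qquad f(0)=y_0,\qquad f(\bar x/k)=y_k. \tag{5.1}$$

This problem belongs to 𝒫. If the sequence {y_k} has no τ-cluster point, then the graph and the image of f are closed, and so GenEff = Eff.

We first show that, when cor K = ∅, Theorem 1 needs both the restriction to a dense set of weights and the use of nets.

**Theorem 2.** *Suppose that cor K = ∅.*

(a) *Let N be a countable union of norm compact subsets of K. There is a problem in 𝒫 with closed graph, values in Λ and Eff ≠ ∅ whose set of reliable weights is meagre in K and disjoint from N.*

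(b) *There is a problem in 𝒫 with values in Λ for which GenEff^s = ∅.*

*Proof.* Fix b ∈ Λ ∖ {0}, and let {z_k} be the sequence of Lemma 1(c).

(a) After adding countably many points, we may assume that N is dense in K. Write N as an increasing union of compact sets N_k. A bounded τ-null sequence tends to zero uniformly on norm compact subsets of V. So there are indices n_k with ⟨kz_{n_k}, λ⟩ ≤ 1/k for all λ ∈ N_k.

By the uniform boundedness principle, the unbounded sequence {kz_{n_k}} has a subsequence {y_k}_{k≥2} with |⟨y_k, v⟩| → ∞ for some v ∈ V. This subsequence has no τ-cluster point. Put y₀ = b and y₁ = 0 in (5.1). Then Min S = {0} and GenEff = Eff = {x̄}.

The set

$$H=\{\lambda\in K:\ \liminf_k\langle y_k,\lambda\rangle=0\}=\bigcap_n\bigcup_{k\ge n}\{\lambda\in K:\langle y_k,\lambda\rangle<1/n\}$$

is a G_δ set containing N, so it is residual in K. For λ ∈ H ∩ K^♯ we have m(λ) = 0 and 0 ∈ Sol(λ). Such a weight is not reliable.

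(b) We adapt von Neumann's example of a weak closure that is not sequential. In (5.1), let y₀ = b and let {y_k}_{k≥1} enumerate the vectors b/n + nz_j, n, j ≥ 1. The set S ⊂ Λ contains every b/n, hence also 0. So Min S = {0}.

A τ-convergent sequence of values of f is bounded, and therefore involves only indices n ≤ n₀ for some n₀. Its limit lies in b/n₀ + Λ, which does not contain 0. Hence GenEff^s = ∅. □

*Remark 2.* Every Borel probability measure on K is concentrated on a countable union of compact sets. By (a), the reliable weights can therefore form a null set for any such measure fixed in advance. In the problem of part (b), every minimizing sequence of every f_λ, λ ∈ K^♯, has unbounded values. So D cannot be replaced by V in Theorem 1(b).

Separability of X cannot be dropped from Theorem 1(d) either.

*Example 3.* Let cor K = ∅ and b ∈ Λ ∖ {0}. Let X = ℓ²(K^♯), with orthonormal basis {e_λ}. For each λ ∈ K^♯, the proof of Theorem 2(a) gives a sequence {y_{λ,k}}_k ⊂ Λ without τ-cluster points such that ⟨y_{λ,k}, λ⟩ → 0.

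Let X_∂ be the union of {0} and the compact sets X_λ = {e_λ} ∪ {(1+1/k)e_λ : k ≥ 1}. Every weak neighbourhood of 0 contains all but finitely many X_λ, so X_∂ is weakly compact. Put

$$f(0)=0,\qquad f(e_\lambda)=b,\qquad f((1+1/k)e_\lambda)=y_{\lambda,k}.$$

Then Min S = {0} and e_λ ∈ Sol(λ). Each X_λ is relatively weakly open in X_∂, so (e_λ, 0) ∉ G. Thus no weight is reliable.

We turn to cones that are not well-based. The next lemma provides the building blocks of the counterexample.

**Lemma 4.** *Suppose that Λ is not well-based. Let F ⊂ K − K be finite, 0 < η ≤ 1 and R > 0. Then there are a finite non-empty set Z ⊂ Y and p ∈ Λ such that*

(i) *‖p‖ ≤ η and Z + p ⊂ Λ;*

(ii) *‖z‖ ≥ R and |⟨z, v⟩| ≤ η for all z ∈ Z and v ∈ F;*

(iii) *no two distinct elements of Z ∪ {0} are comparable;*

(iv) *for every λ ∈ K^♯ there is z ∈ Z with ⟨z, λ⟩ < 0.*

*Proof.* A ray is well-based, so Λ contains linearly independent vectors b and b′. The sets {s ≥ 0 : b − sb′ ∈ Λ} and {s ≥ 0 : sb′ − b ∈ Λ} are closed and disjoint. The first contains 0 and is bounded, since −b′ ∉ Λ. By connectedness, they do not cover [0,∞).

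Choose s ≥ 0 outside both sets, and put h = b − sb′ and h′ = b + sb′. Then h ∉ Λ ∪ (−Λ), while h′ and h′ ± h belong to Λ. Multiplying h and h′ by a small positive number, we may assume that

$$\|h\|\le1,\qquad\|h'\|\le\eta/2,\qquad|\langle h,v\rangle|\le\eta/2\quad(v\in F).$$

Since ±h ∉ Λ, there are μ₊, μ₋ ∈ K with ⟨h, μ_±⟩ = ±η. Put F′ = F ∪ {μ₊, μ₋}. Write each element of F′ as a difference of two elements of K, and let μ be the sum of all these elements of K. Then

$$|\langle y,v\rangle|\le\langle y,\mu\rangle\qquad(y\in\Lambda,\ v\in F').$$

As (2.1) fails for every α, there is a finite convex combination q = Σθ_j a_j with

$$a_j\in\Lambda,\qquad\|a_j\|=R+2,\qquad\|q\|\le\eta/6,\qquad\langle q,\mu\rangle\le\eta/10 .$$

Pointedness gives q ≠ 0. Let I = {j : ⟨a_j, μ⟩ ≤ η/5}. By Markov's inequality, Σ_{j∈I}θ_j ≥ 1/2. Define

$$Z'=\{a_j-3q\pm h:\ j\in I\},\qquad Z=\operatorname{Min}Z',\qquad p=3q+h' .$$

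Assertion (i) and the norm bound in (ii) follow at once. For j ∈ I and v ∈ F′,

$$|\langle a_j-3q,v\rangle|\le\eta/5+3\eta/10=\eta/2 .$$

This gives the rest of (ii). It also shows that, for z ∈ Z′, one of the numbers ⟨z, μ₊⟩, ⟨z, μ₋⟩ is positive and the other is negative. So z is not comparable with 0. Distinct minimal elements are not comparable with each other, and (iii) follows.

Finally, let λ ∈ K^♯. Since Σ_{j∈I}θ_j ≥ 1/2, some j ∈ I satisfies ⟨a_j, λ⟩ ≤ 2⟨q, λ⟩. Then ⟨a_j − 3q, λ⟩ ≤ −⟨q, λ⟩ < 0. With a suitable sign of h we obtain z′ ∈ Z′ with ⟨z′, λ⟩ < 0. As Z′ is finite, some z ∈ Z satisfies z ≤ z′. This proves (iv). □

**Theorem 3.** *Suppose that Λ is not well-based. Then Λ has a non-empty τ-closed subset on which no λ ∈ K^♯ attains its infimum. Moreover, there is a problem of the form (5.1), with closed graph, such that*

$$\mathrm{Eff}=\mathrm{GenEff}=X_\partial\setminus\{0\}\qquad\text{and}\qquad\mathrm{Sol}(\lambda)=\{0\}\quad\forall\lambda\in K^\sharp .$$

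*Proof.* **Step 1: the construction.** Put E₀ = {0}, F₀ = ∅ and η₁ = 1. Suppose that the finite sets E_{k−1}, F_{k−1} and the number η_k have been chosen. Apply Lemma 4 with

$$F=F_{k-1},\qquad\eta=\eta_k,\qquad R=k+2+\max_{y\in E_{k-1}}\|y\|$$

to obtain Z_k and p_k. Set E_k = E_{k−1} + Z_k. Every element of E_k has norm at least k + 2.

By the density of K − K and Lemma 4(iii), there are ρ_k > 0 and a finite set F_k with F_{k−1} ⊂ F_k ⊂ (K − K) ∩ B such that

$$\max_{v\in F_k}\langle y,v\rangle\ge k+1\qquad(y\in E_k), \tag{5.2}$$

$$\max_{v\in F_k\cap K}\langle z-z',v\rangle\ge\rho_k\qquad(z,z'\in Z_k\cup\{0\},\ z\ne z'). \tag{5.3}$$

Put η_{k+1} = min{η_k/2, ρ_k/8}. This completes the induction. By Lemma 4(ii), for any z_j ∈ Z_j ∪ {0} we have

$$\sum_{j>k}|\langle z_j,v\rangle|\le2\eta_{k+1}\le\min\{1,\rho_k/4\}\qquad(v\in F_k). \tag{5.4}$$

Let E = ⋃_{k≥0}E_k and p = Σp_k. The set E is countably infinite. By Lemma 4(i), E + p ⊂ Λ.

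**Step 2: E is locally finite for τ.** By (5.2) and (5.4), each y ∈ E_n with n ≥ k ≥ 1 satisfies max_{v∈F_k}⟨y, v⟩ ≥ k. Thus the τ-open set

$$W_k=\{y\in Y:\ \langle y,v\rangle<k\ \ \forall v\in F_k\}$$

meets E only inside the finite set E₀ ∪ … ∪ E_{k−1}. Since W_k contains every vector of norm less than k, these open sets cover Y. So E is τ-closed and has no τ-accumulation point.

**Step 3: distinct points of E are not comparable.** Let y ≠ y′ belong to E. Write y = Σz_j and y′ = Σz′_j, where z_j, z′_j ∈ Z_j ∪ {0} and only finitely many terms are non-zero. Let k be the first index with z_k ≠ z′_k. By (5.3) and (5.4), some v ∈ F_k ∩ K satisfies

$$\langle y-y',v\rangle\ge\rho_k-2\cdot\rho_k/4>0 .$$

Hence y ≤ y′ is impossible. By symmetry, so is y′ ≤ y.

**Step 4: no weight attains its infimum on E.** Let λ ∈ K^♯ and y ∈ E_n. Lemma 4(iv) gives z ∈ Z_{n+1} with ⟨z, λ⟩ < 0, and y + z ∈ E. So y is not a minimizer. The set E + p therefore proves the first assertion.

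**Step 5: the problem.** Let {y_k}_{k≥1} enumerate E + p without repetitions. Put y₀ = y₁ + b with b ∈ Λ ∖ {0}, and consider (5.1). By Step 2, the graph and the image of f are closed.

The point y₀ is not minimal. By Step 3, every y_k with k ≥ 1 is minimal; note that y₀ ≤ y_k would put y₁ strictly below y_k. Thus Eff = GenEff = X_∂ ∖ {0}.

Let λ ∈ K^♯. At each isolated point x̄/k, the envelope sc⁻f_λ equals ⟨y_k, λ⟩, which exceeds m(λ) by Step 4. Since Sol(λ) is non-empty, it equals {0}. □

Combining these results gives our main theorem.

**Theorem 4.** *Let X ≠ {0} be a separable reflexive Banach space and V a separable Banach space. Let K ⊂ V be a closed convex cone whose dual Λ ⊂ V\* is pointed and non-trivial.*

**I.** *The inclusion (1.1) holds for every problem in 𝒫 and every λ ∈ K^♯ if and only if cor K ≠ ∅.*

**II.** *The following assertions are equivalent.*

(a) *The cone Λ is well-based.*

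(b) *For every problem in 𝒫, the weights λ ∈ K^♯ that satisfy (1.1) are norm dense in K.*

(c) *For every problem in 𝒫, there is λ ∈ K^♯ with Sol(λ) ∩ GenEff ≠ ∅.*

(d) *On every non-empty τ-closed subset of Λ, some λ ∈ K^♯ attains its infimum.*

*Both parts remain true if 𝒫 is restricted to problems with closed graph and values in Λ. For these problems GenEff = GenEff^s = Eff.*

*Proof.* Part I follows from Proposition 1 and Theorem 2(a), applied with N consisting of one point of K^♯.

In Part II, (a) implies (b) by Theorem 1(d) and the density of K^♯ in K. Assertion (b) implies (c) because Sol(λ) is never empty.

To see that (a) implies (d), note that Y has the cardinality of the continuum. Any non-empty τ-closed subset of Λ is therefore the image of a segment of X under some mapping. The resulting problem belongs to 𝒫, and Theorem 1(a) applies to it.

By Theorem 3, each of (c) and (d) implies (a). The counterexamples in Theorems 2(a) and 3 have closed graph and values in Λ, which gives the last assertion. □

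For reflexive V, a well-based cone satisfies cor K ≠ ∅, so the intermediate case disappears.

**Corollary 2.** *Under the assumptions of Theorem 4, let V be reflexive. Then either every λ ∈ K^♯ is reliable for every problem in 𝒫, or there is a problem in 𝒫 with Eff ≠ ∅ such that Sol(λ) ∩ GenEff = ∅ for all λ ∈ K^♯. The second alternative holds for the positive cones of ℓ^p and L^p(0,1), 1 < p < ∞.*

*Proof.* If cor K ≠ ∅, apply Proposition 1. Otherwise Λ is not well-based, and Theorem 3 applies. The last assertion follows from Example 1. □

## References

1. N. Aronszajn, Differentiability of Lipschitzian mappings between Banach spaces, *Studia Math.* 57 (1976), 147–190.
2. L. Asimow, Directed Banach spaces of affine functions, *Trans. Amer. Math. Soc.* 143 (1969), 117–132.
3. A. Daniilidis, C. A. De Bernardi, E. Miglierina, ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509.
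4. M. Durea, E.-C. Stamate, Dually cone-boundedness of a set and applications, arXiv:2601.07517.
5. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.
6. K. Floret, *Weakly Compact Sets*, Lecture Notes in Math. 801, Springer, 1980.
7. M. Fornasier, J. Klemenc, A. Scagliotti, Trade-off invariance principle for minimizers of regularized functionals, *J. Optim. Theory Appl.* 208 (2026); arXiv:2411.11639.
8. F. García-Castaño, M. Á. Melguizo-Padial, G. Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, arXiv:2401.07352.
9. C. Günther, B. Khazayel, R. Strugariu, C. Tammer, Bishop–Phelps type scalarization for vector optimization in real topological-linear spaces, arXiv:2410.10026.
10. J. Klemenc, A. Scagliotti, Trade-off invariance for weighted scalarizations in multi-objective optimization, arXiv:2606.24493.
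11. P. I. Kogut, R. Manzo, On quadratic scalarization of vector optimization problems in Banach spaces, *Appl. Anal.* 93 (2014).
12. P. I. Kogut, R. Manzo, I. V. Nechay, Topological aspects of scalarization in vector optimization problems, *Aust. J. Math. Anal. Appl.* 7 (2010).
13. P. Mankiewicz, On the differentiability of Lipschitz mappings in Fréchet spaces, *Studia Math.* 45 (1973), 15–29.
14. M. Petschke, On a theorem of Arrow, Barankin, and Blackwell, *SIAM J. Control Optim.* 28 (1990), 395–401.
15. C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236 (1978), 171–176.
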